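# Regularized Lagrangian duality over polyhedra and sharp duality gaps for trust-region problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized Lagrangian dual of a nonconvex quadratic program, in which $m$ quadratic constraints are relaxed and a constraint $x\in C$ is kept. For $m=1$ and an affine set $C$, Jeyakumar and Li characterized strong duality for all quadratic objectives by the Slater condition. For $m=1$ we give a complete characterization over every polyhedron $C$, without a constraint qualification, and over every set $C$ under the Slater condition. We then determine how large the duality gap can be. If $C$ is symmetric and convex, the constraints are $x^TB_ix\le 1$ and the objective vanishes at the origin, then the worst ratio of the dual value to the primal value is $3/2$ for one convex constraint, $2$ for one arbitrary constraint, and $(1+o(1))\sqrt m$ for $m$ convex constraints. For a general convex set $C$ and $m$ ellipsoidal constraints with a fixed Slater margin, the worst gap has order $\sqrt m$ times the range of the objective on the feasible set. These bounds do not depend on the dimension or on the number of inequalities describing $C$.

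**Keywords** Nonconvex quadratic optimization · Regularized Lagrangian · Strong duality · Trust-region problems · Approximate S-lemma

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

## 1 Introduction

Let $C\subseteq\mathbb R^n$ and let $f,g_1,\dots,g_m$ be quadratic functions, that is, polynomials of degree at most two. We are concerned with the problem

$$(QP)\qquad \inf\{f(x): g_i(x)\le 0,\ i=1,\dots,m,\ x\in C\}$$

and its regularized Lagrangian dual

$$(DP)\qquad \sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in C}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x)\Big\}.$$

The feasible set $F$ of (QP) is always assumed nonempty. The Slater condition (SCQ) asks for $x_0\in C$ with $g_i(x_0)<0$ for all $i$. When $m=1$ we write $g=g_1$. We say that $(C,g)$ has property **(RD)** if, for every quadratic $f$ bounded below on $F$, the two optimal values agree and (DP) attains its supremum.

Jeyakumar and Li [10, Theorem 3.3] proved that if $C$ is affine and $g$ is not identically zero on $C$, then (RD) is equivalent to (SCQ). Strong duality for a fixed objective over an affine set was later characterized in [7]. In the presence of linear inequalities, sufficient conditions involving the objective are known for the standard dual [11] and for semi-Lagrangian, or copositive, duals [4,5]. Exactness for all objectives has mostly been studied for the semidefinite relaxation. There, the case of two homogeneous inequalities is characterized in [1], and non-intersection conditions are known to be sufficient [12,13,21]. We know of no earlier characterization of (RD) for a general polyhedron.

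A single linear inequality destroys both halves of the theorem in [10]. Take $g(x)=x^2-1$. For $C=[0,\infty)$ the condition (SCQ) holds, yet

$$\min\{x-x^2: x^2\le1,\ x\ge0\}=0,\qquad \max_{\lambda\ge0}\ \inf_{x\ge0}\{x-x^2+\lambda(x^2-1)\}=-1 .$$

For $C=[1,\infty)$ the condition (SCQ) fails, yet every quadratic objective has an exact multiplier.

Our first contribution is a necessary and sufficient condition for (RD) over an arbitrary polyhedron (Theorem 3.2), which contains the theorem of [10]. Under (SCQ) there are exactly four possibilities, and the same list is valid for all closed convex sets. Without (SCQ) the condition concerns the faces of the polyhedron on which $g$ vanishes. We also characterize (RD) for an arbitrary set under (SCQ), and deduce that affine sets are the only closed sets on which (SCQ) always suffices.

Our second contribution is a quantitative form of the theorem for convex sets. Let $C=-C$ be convex, $g_i(x)=x^TB_ix-1$ and $f(0)=0$. We show that the worst ratio of the dual value to the primal value is $3/2$ for one convex constraint, $2$ for one arbitrary constraint, and $\sqrt m+O(m^{2/5})$ for $m$ convex constraints. Without symmetry we measure the gap against the range of $f$ on $F$. We find the best constant for the trust-region problem under (SCQ), and the order $\sqrt m$ for $m$ ellipsoidal constraints with a fixed Slater margin.

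For $C=\mathbb R^n$ and centered ellipsoids the worst ratio has order $\log m$, by Nemirovski, Roos and Terlaky [15]; see [2,8,20] for extensions. Applied to polytopes, these results give bounds that grow with the number of facets. Quadratic maximization over general symmetric convex bodies is studied in [3], with guarantees that involve the type-2 constant. Our bounds involve neither quantity. They concern optimal values only, since evaluating the dual function is NP-hard in general.

The exact results come from restricting the problem to lines and to faces. The bounds for $m$ constraints come from sampling with random signs, after conflicting samples have been deleted.

## 2 Regularized duality and set constraints

In this section we characterize (RD) for an arbitrary set under (SCQ).

The optimal values are denoted by $v(QP)$ and $v(DP)$; always $v(DP)\le v(QP)$. Subtracting $v(QP)$ from $f$ shows that (RD) is equivalent to the following statement:

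*For each quadratic $f$ with $f\ge0$ on $F$ there is $\lambda\ge0$ with $f+\lambda g\ge0$ on $C$.*

For $x\in\mathbb R^n$ put $\hat x=(x,1)$, and write $\rho$ for the last coordinate of $\mathbb R^{n+1}$. The quadratic form with $\tilde f(\hat x)=f(x)$ is denoted by $\tilde f$, and its symmetric bilinear form by $\tilde f(\cdot,\cdot)$. An affine function $\ell$ is identified with the linear form taking the value $\ell(x)$ at $\hat x$. We set

$$\hat F=\operatorname{cl}\{s\hat x: x\in F,\ s\in\mathbb R\}.$$

Then $f\ge0$ on $F$ if and only if $\tilde f\ge0$ on $\hat F$. If $F$ is closed, then $\hat x\in\hat F$ implies $x\in F$.

A random vector $X$ with finitely many values in $C$ is *admissible* if $\mathbb E\,g_i(X)\le0$ for all $i$. Averaging the Lagrangian gives

$$v(DP)\le \mathbb E f(X)\quad\text{for every admissible }X. \tag{2.1}$$

For $m=1$, a *crossing pair* is a pair $x,y\in C$ with $g(x)<0<g(y)$. Its *weight* $t=-g(x)/(g(y)-g(x))$ satisfies $(1-t)g(x)+tg(y)=0$. The next lemma is standard (cf. [14,18]).

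**Lemma 2.1** *Assume (SCQ) and let $\nu\in\mathbb R$. Each of the following conditions yields $\lambda\in\mathbb R^m_+$ with $f+\sum_i\lambda_ig_i\ge\nu$ on $C$:*

(i) *$\mathbb Ef(X)\ge\nu$ for every admissible $X$;*

(ii) *$m=1$, $f\ge\nu$ on $F$, and $(1-t)f(x)+tf(y)\ge\nu$ for every crossing pair.*

*Proof* Under (i), the convex hull of $(f,g_1,\dots,g_m)(C)$ misses $(-\infty,\nu)\times(-\infty,0]^m$. Separate the two sets. By (SCQ) the coefficient of $f$ is nonzero, and we divide by it.

Under (ii), let $\lambda\ge0$ be the infimum of $(f(x)-\nu)/(-g(x))$ over the points $x\in C$ with $g(x)<0$. The condition on crossing pairs says that $(\nu-f(y))/g(y)\le\lambda$ whenever $y\in C$ and $g(y)>0$. Hence $f+\lambda g\ge\nu$ on $C$. □

**Theorem 2.1** *Let $C\subseteq\mathbb R^n$ be any set, let $m=1$, and assume (SCQ). The following are equivalent:*

(i) *$(C,g)$ has property (RD);*

(ii) *$v(QP)=v(DP)$ for every quadratic $f$;*

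(iii) *for every crossing pair $x,y$, all zeros of $\tilde g$ in $\operatorname{span}\{\hat x,\hat y\}$ lie in $\hat F$.*

*Proof* Let $x,y$ be a crossing pair and $\Pi=\operatorname{span}\{\hat x,\hat y\}$. Since $\tilde g$ is indefinite on $\Pi$, there is a basis $z,w$ of $\Pi$ with $\tilde g(\xi z+\eta w)=\xi\eta$. Expand $\hat x$ and $\hat y$ in this basis. We obtain $c_1,c_2>0$ such that, for every quadratic $f$,

$$(1-t)f(x)+tf(y)=c_1\tilde f(z)+c_2\tilde f(w), \tag{2.2}$$

because the coefficient of $2\tilde f(z,w)$ is $(1-t)g(x)+tg(y)=0$. This is the two-dimensional case of the decomposition of Sturm and Zhang [19].

[(iii) ⇒ (i)] If $f\ge0$ on $F$, then the right side of (2.2) is nonnegative, and Lemma 2.1(ii) applies.

[(i) ⇒ (ii)] This follows from the definition and weak duality.

[(ii) ⇒ (iii)] Suppose that, say, $w\notin\hat F$. Since $\hat F$ is a closed symmetric cone on which $\tilde g\le0$, there is $M$ such that $\xi\eta\le0$ and $|\eta|\le M|\xi|$ whenever $\xi z+\eta w\in\hat F$. The form

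$$\varphi(\xi z+\eta w)=c_2\xi^2-2c_1\eta^2-2c_1M\xi\eta$$

is therefore positive on $(\Pi\cap\hat F)\setminus\{0\}$. Compose $\varphi$ with the orthogonal projection onto $\Pi$ and add a large multiple of $\operatorname{dist}(\cdot,\Pi)^2$. By compactness we get a form $\tilde f$ that extends $\varphi$ and is positive on $\hat F\setminus\{0\}$. Then $v(QP)\ge0$, while (2.1) and (2.2) give $v(DP)\le-c_1c_2<0$. □

**Example 2.1** Let $g(x)=x^2-1$. For $C=[0,\infty)$ the zero $(-1,1)$ of $\tilde g$ is not in $\hat F$, which explains the gap seen in the introduction. For $C=[-1,\infty)$ all zeros lie in $\hat F$, so (RD) holds.

**Corollary 2.1** *A nonempty closed set $C$ is affine if and only if $(C,g)$ has property (RD) for every quadratic $g$ satisfying (SCQ).*

*Proof* Let $C$ be affine. Each zero of $\tilde g$ in $\Pi$ is a limit of points of $\Pi$ with $\tilde g<0$ and $\rho\ne0$. These points lie in $\hat F$, so Theorem 2.1(iii) holds.

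Conversely, let $x\ne y$ belong to $C$ and let $u$ be a third point on their line. Choose a quadratic $g$ with $g(x)=-1$, $g(y)=1$ and $g(u)=0$. Theorem 2.1(iii) gives $u\in C$. □

## 3 Linearly constrained problems with one quadratic constraint

In this section $m=1$. We first make Theorem 2.1 explicit for convex sets, and then remove (SCQ) for polyhedra.

**Lemma 3.1** *Let $G$ be an indefinite quadratic form and let $\ell$ be a nonzero linear form that does not divide $G$. Then $\{G=0,\ \ell\neq0\}$ is dense in $\{G=0\}$.*

*Proof* Fix a zero $w_0$ of $G$ with $\nabla G(w_0)\neq0$. A zero $w$ with $\nabla G(w)=0$ is the limit of the zeros $w+\varepsilon w_0$, where the gradient is nonzero. Near a zero with nonzero gradient, $\{G=0\}$ is a smooth hypersurface. If a piece of it lay in $\ker\ell$, it would be open in $\ker\ell$. Then $G$ would vanish on $\ker \ell$, and $\ell$ would divide $G$. □

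Property (RD) does not change when $\mathbb R^n$ is replaced by $\operatorname{aff}C$. In the next theorem we make this replacement, so that $C$ has nonempty interior.

**Theorem 3.1** *Let $C$ be closed and convex, regard $g$ as a function on $\operatorname{aff}C$, and assume (SCQ). Then (RD) holds if and only if one of the following holds:*

(a) *$g\le0$ on $C$;*

(b) *$\{g\le0\}\subseteq C$;*

(c) *$g$ has degree two and $\{g=0\}\subseteq C$;*

(d) *$g=\ell_1\ell_2$ and $C=\{0\le\ell_2\le\tau\}$, where $\tau\in(0,\infty]$ and $\ell_1,\ell_2$ are affine functions with linearly independent gradients.*

*Proof* [Sufficiency] We verify Theorem 2.1(iii). In case (a) there is no crossing pair. In the other cases let $x,y$ be a crossing pair and let $w$ be a zero of $\tilde g$ in $\operatorname{span}\{\hat x,\hat y\}$.

In case (b), $w$ is a limit of points with $\tilde g<0$ and $\rho\ne0$, and these lie in $\hat F$. In case (c), $\rho$ does not divide $\tilde g$. By Lemma 3.1, $w$ is a limit of zeros with $\rho\ne0$, and these lie in $\hat F$.

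In case (d) we have $\ell_1(x)<0<\ell_1(y)$. If $\ell_1(w)=0$, then $w$ is a multiple of $\hat u$ for some $u\in[x,y]\cap F$. Otherwise $w\in\ker\ell_2$, and $\ker\ell_2\subseteq\hat F$ because $F$ contains the hyperplane $\{\ell_2=0\}$.

[Necessity] Assume (RD). We first note that

$$u\in\operatorname{int}C,\quad g(u)=0,\quad \tilde g(w)=0,\quad \tilde g(\hat u,w)\ne0\quad\Longrightarrow\quad w\in\hat F. \tag{3.1}$$

Indeed, for small $\varepsilon>0$ the vectors $\hat u\pm\varepsilon w$ are positive multiples of $\hat x$ and $\hat y$ for a crossing pair $x,y$, and their span contains $w$.

Suppose that (a) fails. Then $g$ takes both signs on $\operatorname{int}C$, so there is $u\in\operatorname{int}C$ with $g(u)=0$ and $\nabla g(u)\ne0$. Put $\ell_1(x)=\nabla g(u)^T(x-u)$. As a linear form, $\ell_1=2\tilde g(\hat u,\cdot)$.

If $\ell_1$ does not divide $\tilde g$, then $g$ has degree two. By (3.1) and Lemma 3.1 all zeros of $\tilde g$ lie in $\hat F$, and (c) holds.

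Otherwise $g=\ell_1\ell_2$ with $\ell_2$ affine, and differentiation at $u$ gives $\ell_2(u)=1$. The linear forms $\ell_1,\ell_2$ are independent, so (3.1) and closedness give $\ker\ell_2\subseteq\hat F$. There are two cases.

*Case 1: $\ell_2\equiv1$.* Then $g$ is affine, $F$ is closed and convex, and $\mathbb R^n\times\{0\}\subseteq\hat F$. Hence, for each $d$, one of $\pm d$ is a recession direction of $F$. If $\nabla g(u)^Td<0$, it must be $d$. Since $u\in F$, we get $\{g<0\}\subseteq F$, and (b) follows.

*Case 2: $\ell_2$ is not constant.* Then $C$ contains the hyperplane $\{\ell_2=0\}$. Thus $C=\{x:\ell_2(x)\in I\}$ for a closed interval $I$ containing $0$ and $1$. If the gradients of $\ell_1,\ell_2$ are parallel, then $\{\ell_1=0\}=\{\ell_2=1\}\subseteq C$, and (c) holds.

Let the gradients be independent. If $0$ is an endpoint of $I$, then (d) holds. If it is not, choose $u'$ with $\ell_2(u')=0\ne\ell_1(u')$. Then $u'\in\operatorname{int}C$, and (3.1) at $u'$ gives $\ker\ell_1\subseteq\hat F$. Again (c) holds. □

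The sufficiency of (b) is the S-lemma [18], and that of (c) is in the spirit of the results on hollows [12,13,21]. Case (d) is related to the constraints with a common linear factor in [1,19].

When (SCQ) fails, $g\ge0$ on $C$ and $F$ is the zero set of $g$ in $C$. Then (RD) says that $g$ is an exact penalty for all quadratic objectives. The following lemma is related to the description of feasible directions of the copositive cone in [6], but we give a direct proof.

**Lemma 3.2** *Let $C$ be a polyhedron and let $g\ge0$ on $C$.*

(i) *If (RD) holds, then $F$ is a union of faces of $C$.*

(ii) *If $C$ is a polytope, then (RD) holds if and only if $F$ is a union of faces and $\nabla g(u)^T(u'-u)>0$ for each edge $[u,u']\not\subseteq F$ with $u\in F$.*

*Proof* (i) Let $\Phi$ be a face whose relative interior meets $F$. Then $g$ has a local minimum of value $0$ on $\operatorname{aff}\Phi$. So its zero set $A_\Phi$ in $\operatorname{aff}\Phi$ is an affine set, on which the derivative of $g$ along $\operatorname{aff}\Phi$ vanishes. The set $F$ is the union of the finitely many polyhedra $D_\Phi=\Phi\cap A_\Phi$, and $\operatorname{aff}D_\Phi=A_\Phi$. It suffices to show that $D_\Phi=\Phi$ when $D_\Phi$ is maximal among these polyhedra.

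Suppose that $D_\Psi\cap D_\Phi$ has the same dimension as $D_\Phi$. Then $A_\Psi\supseteq A_\Phi$. Also the face $\Psi$ contains a relative interior point of $D_\Phi$, and hence all of $D_\Phi$. By maximality $D_\Psi=D_\Phi$. Consequently there is $u\in D_\Phi\cap\operatorname{ri}\Phi$ near which $F$ is contained in $A_\Phi$.

If $A_\Phi\ne\operatorname{aff}\Phi$, take an affine $\ell$ that vanishes on $A_\Phi$ but not on $\operatorname{aff}\Phi$. For large $N$ the function $f=\ell+N\|x-u\|^2$ is nonnegative on $F$. For every $\lambda$, however, $f+\lambda g$ vanishes at $u\in\operatorname{ri}\Phi$ and has nonzero derivative along $\operatorname{aff}\Phi$. This contradicts (RD).

(ii) [Necessity] Let $[u,u']\not\subseteq F$ be an edge with $u\in F$. The direction $u'-u$ is not in the cone generated by the other edge directions at $u$. So there is an affine $\ell$ with $\ell(u)=0>\ell(u')$ that is nonnegative on all other edges at $u$. Then $\ell\ge0$ on each face that contains $u$ and lies in $F$. By (i), $f=\ell+N\|x-u\|^2$ is nonnegative on $F$ for large $N$. The inequality $f+\lambda g\ge0$ on $[u,u']$ forces $\nabla g(u)^T(u'-u)>0$.

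[Sufficiency] Let $f\ge0$ on $F$. Suppose that for every positive integer $j$ the function $f+jg$ has a minimizer $x_j$ on $C$ with negative value. Along a subsequence, all $x_j$ lie in the relative interior of one face $\Phi$ and converge. The limit is in $F\cap\Phi$, since $0\le g(x_j)<-f(x_j)/j$.

By the second-order condition, $f+jg$ is convex on $\operatorname{aff}\Phi$. Dividing by $j$ and passing to the limit shows that $g$ is convex there. Hence $\Phi_0=F\cap\Phi$ is a nonempty convex union of faces, and so it is a face.

Fix a vertex $u$ of $\Phi_0$ and put $\ell(x)=\nabla g(u)^T(x-u)$. This function vanishes on $\Phi_0$ and increases along each edge of $\Phi$ at $u$ that is not in $\Phi_0$. Thus $\ell\ge0$ on $\Phi$. The face $\Phi\cap\{\ell=0\}$ has the same edges at $u$ as $\Phi_0$, so the two faces coincide. Therefore, for some $c>0$,

$$g\ge\ell\ge c\operatorname{dist}(\cdot,\Phi_0)\quad\text{on }\Phi.$$

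The first inequality is convexity of $g$. The second needs checking only at the vertices, because the distance is convex. Since $f$ is Lipschitz on $\Phi$ and nonnegative on $\Phi_0$, we get $f+jg\ge0$ on $\Phi$ for large $j$, a contradiction. □

For a polyhedron $C$ with lineality space $L$, put

$$P=C\cap L^\perp,\qquad K=\operatorname{cl}\{s\hat x:x\in P,\ s\ge0\},\qquad Z=\{\xi\in K:\tilde g(\xi)=0\}.$$

The cone $K$ is pointed and polyhedral. Its extreme rays correspond to the vertices and the extreme directions of $P$.

**Theorem 3.2** (Duality Theorem) *Let $C$ be a polyhedron and let $g$ be a quadratic function with $F\neq\emptyset$. If (SCQ) holds, then (RD) is equivalent to one of (a)–(d) holding in $\operatorname{aff}C$. If (SCQ) fails, then (RD) is equivalent to the following three conditions together:*

(N1) *If $L\ne\{0\}$, then $g(x+l)=g(x)$ for all $x\in C$, $l\in L$, and $\operatorname{aff}F=\operatorname{aff}C$.*

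(N2) *$Z$ is a union of faces of $K$, and no maximal one among them lies in $\{\rho=0\}$.*

(N3) *If $\xi,\eta$ generate a two-dimensional face of $K$ and $\tilde g(\xi)=\tilde g(\xi,\eta)=0$, then $\tilde g(\eta)=0$.*

*Proof* The first assertion is Theorem 3.1. Let $g\ge0$ on $C$.

*Case 1: $L=\{0\}$.* Choose a linear form $e$ that is positive on $K\setminus\{0\}$, and let $\bar P=K\cap\{e=1\}$. This is a polytope, and the quadratic functions on $\{e=1\}$ are exactly the restrictions of the forms $\tilde f$. Put $\bar F=\operatorname{cl}(Z\cap\bar P\cap\{\rho>0\})$. Nonnegativity of $f$ on $C$, or on $F$, means nonnegativity of $\tilde f$ on $\bar P$, or on $\bar F$, respectively.

If some $w\in Z\cap\bar P$ is not in $\bar F$, then $\|\xi-w\|^2-\varepsilon$ is nonnegative on $\bar F$ for small $\varepsilon>0$ and has no multiplier. Hence (RD) holds if and only if $\bar F=Z\cap\bar P$ and $(\bar P,\tilde g)$ has property (RD). We apply Lemma 3.2(ii) to the latter pair.

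When $Z$ is a union of faces, the equality $\bar F=Z\cap\bar P$ says that no maximal one lies in $\{\rho=0\}$. Along an edge $[\xi,\eta]$ of $\bar P$ with $\tilde g(\xi)=0$, the derivative of $\tilde g$ at $\xi$ is $2\tilde g(\xi,\eta)\ge0$. When this derivative vanishes, the edge lies in $Z$ exactly if $\tilde g(\eta)=0$. So (RD) is equivalent to (N2) and (N3).

*Case 2: $L\ne\{0\}$.* Assume (RD). By Lemma 3.2(i), $F+L=F$, so the quadratic part of $g$ vanishes on $L$. For $x\in C$ and $l\in L$, the function $s\mapsto g(x+sl)$ is then affine and nonnegative, hence constant.

If $\operatorname{aff}F\ne\operatorname{aff}C$, take an affine $\ell$ that vanishes on $F$ but not on $C$. It is constant along $L$. For $0\ne l\in L$, the function $f(x)=\ell(x)\,l^Tx$ vanishes on $F$. But $f+\lambda g$ is unbounded below on $x+\mathbb Rl$ whenever $x\in C$ and $\ell(x)\ne0$. This proves (N1).

It remains to show that, under (N1), property (RD) for $(C,g)$ is equivalent to (RD) for $(P,g)$. One direction follows by using objectives that are constant along $L$. For the other, let $f\ge0$ on $F$ and write

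$$f(p+l)=l^TA_0l+2l^Tb(p)+c(p)\qquad(p\in L^\perp,\ l\in L),$$

where $A_0$ is a symmetric operator on $L$, $b$ is affine with values in $L$, and $c$ is quadratic. Then $A_0\succeq0$, and $b(p)\in\operatorname{range}A_0$ for $p\in F\cap P$. By (N1) this inclusion extends to all $p\in P$. Thus, with $A_0^\dagger$ the pseudoinverse,

$$\min_{l\in L}f(p+l)=c(p)-b(p)^TA_0^\dagger b(p)\qquad(p\in P).$$

The right side is quadratic and is nonnegative on $F\cap P$. A multiplier for it over $P$ is a multiplier for $f$ over $C$. □

If $C$ is affine, then (SCQ) gives (b), whereas without (SCQ) property (RD) forces $g\equiv0$ on $C$, by (N1). This is Theorem 3.3 of [10].

**Example 3.1** The pair $C=\{x\in\mathbb R^2:x_2\ge0\}$, $g=x_1x_2$ is of type (d). It has (RD), although $\{g=0\}\not\subseteq C$.

Conditions (N1)–(N3) hold for $g=\sum_jx_j(1-x_j)$ on $[0,1]^n$, which recovers the classical exact penalty (cf. [17]). They also hold for the complementarity constraint $x^Ty\le0$ on $\mathbb R^n_+\times\mathbb R^n_+$. For $g=x^2$ on $[0,1]$, only (N3) fails.

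For trust-region problems the theorem takes the following form.

**Corollary 3.1** *Let $g(x)=\|x\|^2-1$, and let $C$ be a polyhedron that meets the closed unit ball $\mathbb B$. Then (RD) holds if and only if one of the following holds:*

(i) *$C\subseteq\mathbb B$;*

(ii) *$C$ meets the interior of $\mathbb B$ and contains $\mathbb B\cap\operatorname{aff}C$;*

(iii) *$C$ contains a unit vector $u$ with $u^T(x-u)>0$ for all $x\in C\setminus\{u\}$.*

*Proof* Under (SCQ), case (d) is impossible and (c) implies (b) by convexity. This gives (i) or (ii).

Without (SCQ), $F=\{u\}$ for a unit vector $u$. Conditions (N1)–(N3) then say that $u$ is a vertex and that $u^Td>0$ for every edge direction $d$ at $u$. This is (iii). □

## 4 Quadratic programs with bounded duality gap

By Corollary 3.1, a linear inequality that cuts the trust region usually creates a gap for some objective. We now show that, when $C$ is convex, this gap obeys bounds that do not depend on the dimension or on the description of $C$. The standard Lagrangian dual has no such bounds. For $\min\{-x^2:x^2\le1,\ -\varepsilon\le x\le\varepsilon\}$ with $0<\varepsilon<1$, its value is $-1$, while the optimal value is $-\varepsilon^2$.

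We call (QP) *symmetric* if $C=-C$ is convex, $g_i(x)=x^TB_ix-1$, $f(x)=x^TAx+2a^Tx$, and $v(QP)$ is finite. Then $0$ is a Slater point and $V:=-v(QP)\ge0$.

For upper bounds on the gap of a symmetric problem we may assume $a=0$. To see this, replace $C$ by $C\times[-1,1]$ and $f$ by $x^TAx+2s\,a^Tx$, where $s$ is the new variable. Minimizing over $s$ gives $\min\{f(x),f(-x)\}$, so neither optimal value changes. Throughout this section $h(x)=-x^TAx$, where $A$ is the matrix of the quadratic part of $f$.

### 4.1 Problems with one quadratic constraint

**Theorem 4.1** *If (QP) is symmetric and $m=1$, then $v(DP)\ge2\,v(QP)$. If moreover $B_1\succeq0$, then $v(DP)\ge\frac32\,v(QP)$. Both constants are best possible, even for polygons in $\mathbb R^2$.*

*Proof* Assume $a=0$, so that $h\le V$ on $F$, and put $q(x)=x^TB_1x$. For a crossing pair $x,y$ let

$$p=1-q(x)>0,\qquad r=q(y)-1>0,\qquad c=x^TB_1y .$$

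The weight of the pair is $t=p/(p+r)$. The equation $q(x\pm uy)=(1+u)^2$ reads $ru^2-2(1\mp c)u-p=0$. Its positive root is $u_\pm=\psi(1\mp c)/r$, where $\psi(s)=s+\sqrt{s^2+pr}$. The function $\psi$ is positive, increasing and convex, and $\psi(s)\psi(-s)=pr$. Hence

$$u_+u_-\ge p/r,\qquad S:=u_++u_-\ge 2\psi(1)/r. \tag{4.1}$$

The points $(x\pm u_\pm y)/(1+u_\pm)$ lie in $F$, so $h(x\pm u_\pm y)\le(1+u_\pm)^2V$. Divide these two inequalities by $u_+$ and $u_-$, respectively, and add them. The mixed terms cancel, and we obtain

$$\frac{h(x)-V}{u_+u_-}+h(y)-V\le\frac{4V}{S}.$$

Since $h(x)\le V$, (4.1) allows us to replace $1/(u_+u_-)$ by $r/p$. Multiplying by $t$ and using (4.1) again gives

$$(1-t)h(x)+th(y)\le\Big(1+\frac{2(\sqrt{1+pr}-1)}{p+r}\Big)V. \tag{4.2}$$

The factor on the right is at most $2$, because $\sqrt{1+pr}-1\le\sqrt{pr}\le(p+r)/2$.

If $B_1\succeq0$, then $p\le1$, and we claim that $4(\sqrt{1+pr}-1)\le p+r$. For $pr\le1$ the left side is at most $2pr\le2\sqrt{pr}\le p+r$. For $pr>1$ we have $r>1\ge p$, so $p+r\ge1+pr\ge4(\sqrt{1+pr}-1)$. Thus the factor in (4.2) is at most $3/2$. Both bounds now follow from Lemma 2.1(ii).

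For sharpness take $C=\{|x_1|+|x_2|\le1\}$ and $f=-x_1^2-3x_2^2$. The minimum of $f$ on the hexagon $C\cap\{|x_2|\le1/2\}$ is $-1$. Applying (2.1) to the crossing pair $e_1,e_2$ gives $v(DP)\le-1-2t$.

For $B_1=\operatorname{diag}(\varepsilon,4)$ with $0<\varepsilon<1$ we have $v(QP)=-1$, and $t\to1/4$ as $\varepsilon\to0$. For $B_1=\operatorname{diag}(-M,M)$ with $M\to\infty$, the sets $F$ decrease to $C\cap\{|x_2|\le|x_1|\}$. Hence $v(QP)\to-1$, while $t\to1/2$. □

Without symmetry we compare the gap with the range $\Omega=\sup_Ff-\inf_Ff$. For $0\le\theta<1$ put $\kappa=(1+\theta)/(1-\theta)$.

**Theorem 4.2** *Let $m=1$, $g(x)=\|x\|^2-1$, and let $C$ be closed and convex with $\theta=\operatorname{dist}(0,C)<1$. Then, for every quadratic $f$,*

$$v(QP)-v(DP)\le4\kappa\,\Omega .$$

*For each $\theta\in[0,1)$ equality occurs in an example with $\Omega>0$.*

*Proof* Normalize $f$ so that $v(QP)=0$, and let $x_0$ be the projection of $0$ onto $C$. Given a crossing pair $x,y$, write $y=x_0+sw$ with $s>1$ and $\|x_0+w\|=1$. Then $x_0^Tw\ge0$, $\|w\|\ge1-\theta$ and $g(x)\ge\theta^2-1$. Hence

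$$t\le\frac{1-\theta^2}{\|y\|^2-\theta^2}\le\frac{1-\theta^2}{s^2\|w\|^2}\le\frac{\kappa}{s^2}.$$

Interpolation at three points of $F$ gives

$$f(y)=(2s-1)(s-1)f(x_0)-4s(s-1)f(x_0+\tfrac w2)+s(2s-1)f(x_0+w)\ge-4s^2\Omega .$$

So $(1-t)f(x)+tf(y)\ge-4\kappa\Omega$, and Lemma 2.1(ii) applies.

For equality take $C=[\theta,\infty)$ and $f=(x-\theta)(1-x)$. Here $v(QP)=0$ and $\Omega=(1-\theta)^2/4$. The Lagrangian is bounded below only if $\lambda\ge1$, and its value at $x=\theta$ is then at most $-(1-\theta^2)=-4\kappa\Omega$. □

### 4.2 CDT-type problems with many ellipsoidal constraints

The Celis–Dennis–Tapia (CDT) problem has two ellipsoidal constraints. We allow any number $m$ of them, possibly degenerate. Put

$$\mu=m+1,\qquad k=\lfloor\sqrt\mu\rfloor,\qquad\text{so that}\qquad k^2\le\mu\le k^2+2k .$$

We shall twice use the following inequality for numbers $w_l\in[0,1]$:

$$\sum_lw_l\le1+\sum_{l\ne l'}w_lw_{l'}. \tag{4.3}$$

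It follows from $(\sum_lw_l)^2\le\sum_lw_l+\sum_{l\ne l'}w_lw_{l'}$. Sums over $l\neq l'$ always run over ordered pairs.

Our sampling argument is a variant of Maurey's empirical method. Random signs are also the basis of the rounding in [15].

**Lemma 4.1** *Let $C$ be convex with $0\in C$, and let $q_1,\dots,q_m$ be positive semidefinite forms. Let $X$ take finitely many values in $C$ and satisfy $\mathbb Eq_i(X)\le1$ for all $i$. Then there is a finitely valued random pair $(\gamma,Y)$ with $\gamma\ge0$ and $Y\in\gamma C$ such that, for $w_0=\gamma^2$ and $w_i=q_i(Y)$,*

$$\sum_{i=0}^mw_i\le1,\qquad \mathbb Ew_i\le\frac1\mu\quad(0\le i\le m),\qquad h(Y)\ge0,\qquad \mathbb Eh(Y)\ge\frac{\mathbb Eh(X)}\mu .$$

*Proof* Let $M(x)=1+\sum_iq_i(x)$, so that $\mathbb EM(X)\le\mu$. For each value $x$ of $X$ with $h(x)>0$, let $(\gamma,Y)=M(x)^{-1/2}(1,x)$ with probability $\mathbb P(X=x)M(x)/\mu$. Give the remaining probability to $(0,0)$. All assertions follow by homogeneity. □

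Below, $(\gamma_l,Y_l)$, $l=1,\dots,k$, are independent copies of this pair, with associated numbers $w_{il}$. The signs $\varepsilon_1,\dots,\varepsilon_k$ are uniform and independent of each other and of the pairs.

Let $c_m$ be the least constant such that $v(DP)\ge c_m\,v(QP)$ for all symmetric problems, in all dimensions, with $B_1,\dots,B_m\succeq0$. Theorem 4.1 says that $c_1=3/2$.

**Theorem 4.3** *We have $\sqrt m\le c_m\le m+1$ for all $m$, and*

$$c_m\le(k+2)\,\frac{1+13k^{-1/5}}{1-k^{-1/5}}\qquad(m\ge3).$$

*In particular, $c_m=\sqrt m+O(m^{2/5})$.*

*Proof* [Lower bound] Let $C$ be the $\ell_1$ unit ball of $\mathbb R^m$, $g_i=mx_i^2-1$ and $f=-\|x\|^2$. On $F$ we have $\|x\|^2\le\|x\|_1\|x\|_\infty\le m^{-1/2}$. A uniformly chosen coordinate vector is admissible, so $v(DP)\le-1$ by (2.1). Hence $c_m\ge\sqrt m$.

[Upper bounds] Assume $a=0$ and let $q_i(x)=x^TB_ix$. By Lemma 2.1(i) it suffices to bound $\mathbb Eh(X)$ for an admissible $X$. Apply Lemma 4.1. Since $Y\in F$, we get $\mathbb Eh(X)\le\mu V$, which proves $c_m\le m+1$.

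Now let $k\ge2$ and $\delta=k^{-4/5}$. Say that two distinct indices $l,l'$ *conflict* if $\sum_{i=1}^mw_{il}w_{il'}>\delta$. Put $\eta_l=1$ if $l$ conflicts with no index, and $\eta_l=0$ otherwise. Define

$$z=\sum_{l}\varepsilon_l\eta_lY_l,\qquad \Gamma=\sum_l\gamma_l .$$

Given $Y_l$, the mean of $\sum_{i=1}^mw_{il}w_{il'}$ is at most $1/\mu$. Markov's inequality and a union bound give $\mathbb P(\eta_l=0\mid Y_l)\le k/(\mu\delta)\le k^{-1/5}$. Since $h(Y_l)\ge0$,

$$\mathbb Eh(z)=\sum_l\mathbb E[\eta_lh(Y_l)]\ge(1-k^{-1/5})\frac k\mu\,\mathbb Eh(X). \tag{4.4}$$

On the other hand $z\in\Gamma C$, so scaling $z$ into $F$ shows that

$$h(z)\le V\max\{1,\Gamma^2,q_1(z),\dots,q_m(z)\}. \tag{4.5}$$

We estimate the mean of this maximum. First, $\mathbb E\Gamma\le k/\sqrt\mu\le1$ and $\operatorname{Var}\Gamma\le k/\mu\le1/k$. Therefore

$$\mathbb E(\Gamma^2-1)_+\le2k^{-1/2}+k^{-1}\le3k^{-1/5}. \tag{4.6}$$

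Next put

$$O_i=\sum_{l\ne l'}\eta_l\eta_{l'}w_{il}w_{il'},\qquad R_i=\sum_{l\ne l'}\varepsilon_l\varepsilon_{l'}\eta_l\eta_{l'}Y_l^TB_iY_{l'},\qquad \Delta=\sum_{i=1}^mO_i^2 .$$

By (4.3), $q_i(z)\le1+O_i+R_i$. Let $\mathbb E_\varepsilon$ denote expectation over the signs. The Cauchy–Schwarz inequality gives $\mathbb E_\varepsilon R_i^2\le2O_i$.

Bonami's lemma [16, Section 9.1] states that $\mathbb ER^4\le81(\mathbb ER^2)^2$ for every polynomial $R$ of degree at most two in independent uniform signs. Hence $\sum_i\mathbb E_\varepsilon R_i^4\le324\Delta$, and

$$\mathbb E_\varepsilon\big(\max_iq_i(z)-1\big)_+\le\Delta^{1/2}+(324\Delta)^{1/4}. \tag{4.7}$$

Expand $O_i^2$ and sort its terms by the number of distinct indices.

- At most $2k^2$ terms involve two indices. Each is at most $\delta w_{il}w_{il'}$, because retained indices do not conflict. So each has mean at most $\delta\mu^{-2}$.
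- At most $4k^3$ terms involve three indices. Since $w_{il}\le1$, each has mean at most $\mu^{-3}$.
- At most $k^4$ terms involve four indices. Each has mean at most $\mu^{-4}$.

Summing over $i$ gives

$$\mathbb E\Delta\le\frac{2\delta k^2}{\mu}+\frac{4k^3}{\mu^2}+\frac{k^4}{\mu^3}\le2\delta+\frac5k\le7\delta .$$

By Jensen's inequality, the right side of (4.7) has mean at most $(7\delta)^{1/2}+(2268\delta)^{1/4}\le10k^{-1/5}$. With (4.5) and (4.6) this yields $\mathbb Eh(z)\le(1+13k^{-1/5})V$. Combine this with (4.4) and $\mu/k\le k+2$. □

As in the approximate S-lemma of [2,8], one further constraint may be indefinite.

**Corollary 4.1** *Consider a symmetric problem with constraints $x^TB_ix\le1$, $i=0,\dots,m$, where $B_1,\dots,B_m\succeq0$ and $B_0$ is an arbitrary symmetric matrix. Then $v(DP)\ge2c_m\,v(QP)$.*

*Proof* The set $C'=\{x\in C:x^TB_ix\le1,\ i=1,\dots,m\}$ is symmetric and convex. Theorem 4.1 over $C'$, with the attainment given by Lemma 2.1, provides $\lambda_0\ge0$ such that

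$$\inf_{x\in C'}\{f(x)+\lambda_0x^TB_0x\}\ge2v(QP)+\lambda_0 .$$

Apply the definition of $c_m$ to the objective in braces. Since $c_m\geq1$, we get $v(DP)\ge c_m(2v(QP)+\lambda_0)-\lambda_0\ge2c_mv(QP)$. □

Finally we drop all symmetry, and allow the ellipsoids to have different centers.

**Theorem 4.4** *Let $C$ be convex and let $g_i(x)=\|D_ix+b_i\|^2-1$, $i=1,\dots,m$. Suppose that $\|D_ix_0+b_i\|\le\theta<1$ for some $x_0\in C$ and all $i$. Then, for every quadratic $f$ that is bounded on $F$,*

$$v(QP)-v(DP)\le74\,\kappa^2\sqrt{m+1}\;\Omega .$$

*For every $m$ there is an example with $\theta=0$ and $\Omega>0$ in which the gap is at least $(\sqrt m-1)\Omega$.*

*Proof* Translate so that $x_0=0$, and normalize so that $v(QP)=0$. For $x,x'\in F$,

$$|h(x-x')|=\big|4f(\tfrac{x+x'}2)-2f(x)-2f(x')\big|\le4\Omega. \tag{4.8}$$

Let $X$ be admissible. Its mean $\bar x$ lies in $F$ by convexity, and $0\in F$. So

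$$\mathbb Ef(X)=f(\bar x)+h(\bar x)-\mathbb Eh(X)\ge-4\Omega-\mathbb Eh(X). \tag{4.9}$$

Put $q_i(x)=\|D_ix\|^2/(1+\theta)^2$. Minkowski's inequality gives $\mathbb Eq_i(X)\le1$. Also, every $x\in C$ with $\max_iq_i(x)\le\kappa^{-2}$ lies in $F$. Apply Lemma 4.1, and define

$$z_\pm=\sum_{l:\,\varepsilon_l=\pm1}Y_l,\qquad U_i=\sum_l\sqrt{w_{il}},\qquad U=\max_{0\le i\le m}U_i .$$

Then $z_\pm\in U_0C$ and $q_i(z_\pm)\le U_i^2$, so $z_\pm\in\kappa UF$. By (4.8),

$$\frac k\mu\,\mathbb Eh(X)\le k\,\mathbb Eh(Y)=\mathbb Eh(z_+-z_-)\le4\kappa^2\Omega\;\mathbb EU^2. \tag{4.10}$$

Let $\sigma_i=\mathbb E\sqrt{w_i}\le\mu^{-1/2}$. Then $U_i\le1+|U_i-k\sigma_i|$. Expanding the square and using (4.3) and $k\sigma_i^2\le1$, we find

$$(U_i-k\sigma_i)^2\le2+O_i'+R_i',$$

where

$$O_i'=\sum_{l\ne l'}w_{il}w_{il'},\qquad R_i'=\sum_{l\ne l'}(\sqrt{w_{il}}-\sigma_i)(\sqrt{w_{il'}}-\sigma_i).$$

By independence, $\sum_{i=0}^m\mathbb EO_i'\le k^2/\mu\le1$ and $\sum_{i=0}^m\mathbb E(R_i')^2\le2k^2/\mu\le2$. Hence $\mathbb E\max_i(U_i-k\sigma_i)^2\le3+\sqrt2$, and

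$$\mathbb EU^2\le\big(1+(3+\sqrt2)^{1/2}\big)^2<10 .$$

Since $\mu\le3k^2$, (4.10) gives $\mathbb Eh(X)\le70\kappa^2\sqrt\mu\,\Omega$. The bound follows from (4.9) and Lemma 2.1(i).

For the example take $C=\{x\in\mathbb R^m_+:\sum_ix_i\le1\}$, $g_i=mx_i^2-1$ and $f=-\|x\|^2$. As in Theorem 4.3, $-m^{-1/2}\le f\le0$ on $F$ and $v(DP)\le-1$. So the gap is at least $1-m^{-1/2}\ge(\sqrt m-1)\Omega$. □

We have not determined $c_m$ exactly for $m\ge2$, and we do not claim that the dependence on $\theta$ in Theorem 4.4 is optimal.
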